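# Singular Optimal Controls for Storing a Bit in Memory-Limited Partially Observable Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-limited partially observable stochastic control (ML-POSC) is solved through a system of Hamilton-Jacobi-Bellman (HJB) and Fokker-Planck (FP) equations. We ask whether noise in the memory makes the optimal solution of this system regular, as it does under complete observation. We show that it need not. A bit is held in a scalar Brownian memory with quadratic control cost, and a final reading error costs $\lambda$. For an explicit initial law, whose density vanishes at the origin, there is a finite threshold $\lambda_c\ge\pi^2$ above which the unique optimum among all finite-energy feedbacks is an impenetrable wall and makes no errors. For symmetric initial laws with a bounded density, finite variance and a monotone informative posterior, including a bit observed in Gaussian noise, every optimum among odd feedbacks builds a wall in finite time when $\lambda$ is large. In both settings, the forward-backward sweep method can approach the optimal cost only if its controls blow up.

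## I. Introduction

Small devices and living cells keep their past in a few noisy variables, and they pay to control these variables. ML-POSC, introduced by Tottori and Kobayashi [1], models this situation. In [2], they interpreted its system of HJB-FP equations as a minimum principle and proposed to solve it by the forward-backward sweep method (FBSM). They emphasized that the two equations interact only through the control, which is a conditional expectation given the memory.

It is natural to ask whether this mild coupling preserves regularity. Under complete observation, with additive Brownian noise, quadratic control cost and bounded terminal cost, the optimal control is smooth before the terminal time. The density is positive, and an error with a finite price is never eliminated.

In this work, we show that all three properties can fail in the simplest task for a memory, which is to hold one bit. Heuristically, the mechanism is as follows. An impenetrable wall, where the density vanishes like $z^2$, needs only finite control energy. Opening it to $z^2+\epsilon^2$ saves energy at the rate $\pi\epsilon$ and creates errors at the rate $\epsilon/\pi$. Both are of first order, so a finite price closes the wall completely. We prove that the wall is globally optimal for an explicit initial law (Theorem 1). We also prove that, among odd controls, it forms from smooth positive initial densities (Theorem 2).

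To our knowledge, this phenomenon has not been identified before. Fleming [3] studied feedback on part of the state of a diffusion, but with a compact control set, which excludes walls. The phase transitions found in [4] are between linear strategies with and without memory. In Witsenhausen's discrete-time problem, the optimal first-stage map is strictly increasing and hence not an exact quantizer [5]. The cost of erasing a two-state bit is studied in [6], and the thermodynamic cost of retention in [7], [8], for different models. Finite-energy diffusions with nodes are classical [9]. What is new here is that optimization selects them without any state constraint.

The proofs use the decomposition of energy into kinetic and Fisher terms [10], [11], the IMS localization formula [12], the Li-Yau inequality [13], and an iteration of De Giorgi's type [14].

Section II sets up the problem. Sections III and IV state the two theorems, Section V applies them to FBSM, and Section VI lists what remains open. Appendix I collects the tools, and Appendix II contains the proofs.

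## II. Memory-Limited Storage of a Bit

### A. Problem Formulation

The state is a constant hidden bit $x\in\{\pm1\}$. The memory evolves on $[0,T]$ by
$$dz_t=v(t,z_t)\,dt+d\omega_t,\tag{1}$$
where $\omega$ is a standard Wiener process independent of $(x,z_0)$. The objective function is
$$J[v]=\mathcal K[v]+\lambda\,\mathrm{Err}[v],\qquad \mathcal K[v]:=\mathbb E\int_0^Tv^2dt,\qquad \mathrm{Err}[v]:=\mathbb P(xz_T\le0).\tag{2}$$
This is the extended-state formulation of [2] with a binary state. A Borel function $v$ is *admissible* if (1) has a weak solution with $\mathcal K[v]<\infty$. That solution is unique in law (Lemma 1). We call $v$ *odd* if $v(t,-z)=-v(t,z)$.

Let $p_\pm(t,z)dz=\mathbb P(x=\pm1,\,z_t\in dz)$. The memory density, the posterior mean and the Bayes error are
$$\rho=p_++p_-,\qquad m=\frac{p_+-p_-}{\rho},\qquad e(t)=\frac12\int\rho_t\,(1-|m_t|)\,dz.$$
In particular, $\mathrm{Err}[v]\ge e(T)$. A subscript $t$ denotes a time slice, and a prime on a function of $(t,z)$ denotes $\partial_z$. We assume the following throughout.

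**(A)** $p_-(0,z)=p_+(0,-z)$. The density $\rho_0$ is bounded and has finite variance. The function $m_0$ is nondecreasing and is positive for $z>0$.

For example, (A) holds when $z_0$ is $x$ plus independent centered Gaussian noise.

**Proposition 1.** For every $\lambda\ge0$, $J$ attains its minimum over admissible controls, and also over odd admissible controls.

*Proof.* Apply Lemma 1(d) to a minimizing sequence. ∎

The system of HJB-FP equations of [2] becomes
$$\partial_tp_\pm=-(vp_\pm)'+\tfrac12p_\pm'',\qquad -\partial_tw_\pm=v^2+vw_\pm'+\tfrac12w_\pm'',\qquad v=-\frac{p_+w_+'+p_-w_-'}{2\rho},\tag{3}$$
with $w_\pm(T,z)=\lambda\mathbf 1_{\{\pm z\le0\}}$.

### B. Relationship with Completely Observable Stochastic Control

Define
$$h(t,z):=\operatorname{erf}\big(z/\sqrt{2(T-t)}\big).$$
If the control may depend on $x$, the logarithmic transformation [15] gives the optimum $\partial_z\log(1+xh\tanh(\lambda/4))$. For every finite $\lambda$, it is smooth for $t<T$, its density is positive for $t>0$, and its error probability is positive.

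### C. Walls

We say that $v$ has a *wall* on $[t_*,T]$ if the following conditions hold:

1. $z_sz_t>0$ almost surely, for all $s,t\in[t_*,T]$.
2. $\rho(t,0)=0$ for almost every $t\in[t_*,T]$.
3. $v$ is essentially unbounded in every neighborhood of $(t,0)$, for every $t\in(t_*,T)$.

The second condition makes sense because $\rho_t$ is continuous for almost every $t$ (Lemma 1). The third excludes classical solutions of (3).

The basic example is the Doob transform $v^\circ:=h'/h$, which conditions Brownian motion to avoid the origin and behaves like $1/z$ there. Its energy on $[s,T]$ is
$$Z(s):=-2\,\mathbb E\log|h(s,z_s)|.$$
We write $Z:=Z(0)$, which is finite by (A).

## III. Error-Free Storage

In this section, the bit is initially recorded without error:
$$\rho_0(z)\propto z\,e^{-z^2/2}\,h(0,z),\qquad x=\operatorname{sgn}z_0.\tag{4}$$
No symmetry is imposed on the control.

### A. Optimality of the Wall

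**Theorem 1.** Assume (4). There is $C=C(T)$ such that every admissible control satisfies
$$\mathcal K[v]\ge Z-C\,e(T).\tag{5}$$
Moreover, there is $\lambda_c=\lambda_c(T)\in[\pi^2,\infty)$ with the following properties.

- If $\lambda>\lambda_c$, then $v^\circ$ is the unique optimal control, up to null sets. It has a wall on $[0,T]$ and zero error.
- If $\lambda<\lambda_c$, then every optimal control has positive error.

*Proof.* See Appendix II-B. ∎

Under (4), a controller with perfect recall knows $x$. By Section II-B, it fills the zero of $\rho_0$ immediately and accepts some errors. For $\lambda>\lambda_c$, the memory-limited optimum is therefore more reliable, although its total cost is higher.

The discontinuity of the terminal cost is not the cause of the wall. Every readout $u$ satisfies $\mathbb E(u(z_T)-x)^2\ge2e(T)$. By (5), $v^\circ$ is thus also optimal for the quadratic cost $\mathcal K[v]+\lambda\mathbb E(u(z_T)-x)^2$, with $u$ optimized and $\lambda$ large.

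### B. Relationship with Pontryagin's Minimum Principle

The constant $\pi^2$ comes from an explicit family of leaky walls.

**Proposition 2.** Assume (4), and let $v_\epsilon:=hh'/(h^2+\epsilon^2)$. As $\epsilon\downarrow0$, we have $0<\mathrm{Err}[v_\epsilon]\to0$ and
$$\mathcal K[v_\epsilon]\le Z-(\pi^2+o(1))\,\mathrm{Err}[v_\epsilon].$$

*Proof.* See Appendix II-A. ∎

Hence, for $\lambda>\lambda_c$, controls that are smooth for $t<T$ approach the minimum but never attain it.

The control $v^\circ$, with $w_\pm=-2\log|h|+\lambda\mathbf 1_{\{\pm z\le0\}}$, solves (3) on $z\neq0$ for *every* $\lambda$. For $\lambda<\pi^2$ it is beaten by $v_\epsilon$, which tends to $v^\circ$ in $L^2(\rho\,dz\,dt)$. The minimum principle away from the wall does not detect this first-order improvement.

## IV. Formation of a Wall

In (4), the density has a zero from the beginning. We next show that optimization can also create one. Here we restrict the controls to be odd. These are the controls available to a device that reads $|z|$ and pushes radially.

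**Theorem 2.** Assume (A), and fix $t_*\in(0,T)$. There are $a>0$ and $\lambda_0<\infty$ with the following property. If $\lambda\ge\lambda_0$, every minimizer of $J$ among odd admissible controls has a wall on $[t_*,T]$ and satisfies
$$e(t)=e(t_*),\qquad |m(t,z_t)|\ge a/2\ \text{ a.s.},\qquad t\in[t_*,T].\tag{6}$$

*Proof.* See Appendix II-C. ∎

If $z_0=x+\mathcal N(0,1)$, the initial densities are analytic and positive, and $m_0=\tanh z$. By time $t_*$, the posterior mean has developed a jump, and the sign of the memory is frozen although the noise continues to act.

For the unrestricted problem, Theorem 2 gives a dichotomy. If $\lambda\ge\lambda_0$, either the optimal law is not unique, or it has a wall. Indeed, a unique optimal law is invariant under $(x,z)\mapsto(-x,-z)$, so its control can be chosen odd.

## V. Forward-Backward Sweep Method

FBSM decreases $J$ monotonically [2]. By symmetry, it preserves oddness, for instance from the initialization $v^0=0$. The following statement applies to its continuous-time iterates and to those of any other algorithm.

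**Corollary 1.** In the setting of Theorem 1 with $\lambda>\lambda_c$, let $v^k$ be admissible controls whose costs tend to the minimum. Then $\|v^k\|_{L^\infty(U)}\to\infty$ for every neighborhood $U$ of a point $(t,0)$ with $0<t<T$. In the setting of Theorem 2, the same holds for minimizing sequences of odd controls and $t_*<t<T$.

*Proof.* Otherwise, Lemma 1(d) gives a minimizer that is bounded on $U$, which contradicts the wall. ∎

Thus the decreasing costs of FBSM either stay above the optimum by a fixed amount, or the controls blow up.

## VI. Discussion

We showed that the conditional expectation in (3) can destroy parabolic regularity at the optimum. In the two settings considered, an analog memory with a quadratic control cost becomes exactly digital at a finite price. Because the wall needs an unbounded drift, a numerical scheme that bounds the control uniformly cannot converge to the optimal cost.

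Three questions remain open.

- We proved $\pi^2\le\lambda_c<\infty$, but did not determine whether $\lambda_c=\pi^2$.
- Theorem 1 treats all controls for a special initial law, whereas Theorem 2 treats all initial laws satisfying (A) for odd controls. Removing both restrictions leads to a moving wall, which is a free boundary.
- We did not treat multidimensional memories or observations that continue during storage.

## Appendix I. Finite-Energy Controls

### A. Basic Properties

Write $\varphi=\sqrt\rho$, $b=v-\rho'/(2\rho)$ and $\mathrm{Ent}(\rho)=\int\rho\log\rho$. Let $\mathcal K_{s,t}$ be the energy spent on $[s,t]$.

**Lemma 1.** Let $v$ be admissible.

(a) The finite-energy solution is unique in law, and $m_t$ is nondecreasing on a set of full $\rho_t$-measure. For $s<t$, the variables $x$ and $z_t$ are conditionally independent given $z_s$. If $v$ is odd, then $\rho_t$ is even and $m_t$ is odd.

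(b) The second moments, the entropies and the norms of $\sqrt{p_\pm}$ in $L^2(0,T;H^1)$ are bounded in terms of $\mathcal K[v]$ and the data. Moreover, $\partial_t\rho+(\rho b)'=0$ and
$$\mathcal K_{s,t}=\int_s^t\!\!\int(\rho b^2+\varphi'^2)+\mathrm{Ent}(\rho_t)-\mathrm{Ent}(\rho_s).\tag{7}$$

(c) If $\Phi\in C^1[-1,1]$ is piecewise $C^2$, then
$$\frac12\int_s^t\!\!\int\rho\,\Phi''(m)\,m'^2=\int\rho_s\Phi(m_s)-\int\rho_t\Phi(m_t).\tag{8}$$
In particular, $e(t)$ is nondecreasing.

(d) If $\mathcal K[v^k]$ is bounded, there is an admissible $v$ with $J[v]\le\liminf J[v^k]$. It inherits oddness, and any common bound on an open set.

*Proof.* (a) Approximate $v$ in $L^2(\rho\,dz\,dt)$ by $v_n\in C_c^\infty$, which can be taken odd if $v$ is odd. By Girsanov's theorem, the relative entropy of the law under $v$ with respect to the law under $v_n$ is at most $\frac12\|v-v_n\|^2$. Hence the laws converge in total variation. The stated properties hold for $v_n$ and survive this limit. Monotonicity, in the form $p_+(y)p_-(z)\ge p_+(z)p_-(y)$ for $z<y$, follows from the total positivity of one-dimensional transition densities [16].

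(b) The moment bound follows from (1). Let $p$ be $p_\pm$ or $\rho$, and convolve $p$ and $j=vp$ in $z$ with a Gaussian. The smoothed pair satisfies
$$\frac{d}{dt}\int p\log p=\int\Big(\frac{jp'}{p}-\frac{p'^2}{2p}\Big).$$
Convolution does not increase $\int j^2/p$, and the second moment bounds the entropy from below. This bounds the entropy and $\iint p'^2/p$ uniformly. By Jensen's inequality and Fatou's lemma, the smoothed $j/\sqrt p$ and $p'/\sqrt p$ converge in $L^2$. The identity therefore passes to the limit, which gives (7).

(c) For $\Phi\in C^2$, the smoothed quantities satisfy
$$\frac d{dt}\int\rho\Phi(m)=\int\Phi''(m)\,m'\Big[(1-m)j_+-(1+m)j_--\tfrac12\rho m'\Big].$$
After division by $\sqrt\rho$, the sum of the first two terms in the bracket tends to zero in $L^2$, because both populations have the same drift. This gives (8). The remaining claims follow by approximating $\Phi$ and $|m|$.

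(d) By (b) and the Aubin-Lions lemma, a subsequence of $p^k_\pm$ converges in $L^1(dz\,dt)$. It also converges weakly to a density at each time, so the errors converge. Along a further subsequence, $\sqrt{\rho^k}v^k\rightharpoonup V$ in $L^2$, while $p_\pm^k/\sqrt{\rho^k}$ converges strongly in $L^2$. Put $v=V/\sqrt\rho$ on $\{\rho>0\}$ and $v=0$ elsewhere. The limits solve the FP equation with drift $v$, whose energy is at most $\liminf\mathcal K[v^k]$. By the superposition principle [17], a weakly continuous solution of the FP equation with integrable drift is the marginal flow of a weak solution of (1). Oddness and local bounds pass to $v$. ∎

### B. Phase Decomposition

For $0<\gamma\le1$, define
$$\theta=\frac\pi2\max\{-1,\min\{1,m/\gamma\}\},\qquad\psi=\varphi\sin\theta,\qquad\chi=\varphi\cos\theta.$$
The functions $\psi$ and $\chi$ are Lipschitz functions of $(\sqrt{p_+},\sqrt{p_-})$. For almost every $t$, they therefore belong to $H^1$ and satisfy the IMS identity
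$$\psi^2+\chi^2=\rho,\qquad \psi'^2+\chi'^2=\varphi'^2+\frac{\pi^2}{4\gamma^2}\,\rho\,m'^2\,\mathbf 1_{\{|m|<\gamma\}}.\tag{9}$$
The function $\psi$ has a zero, and by (8) the cost of creating it is controlled by the loss of information.

### C. Reference Flows

Let $h$ and $\hat h$ be odd, positive for $z>0$, and solve $\partial_th=-h''/2$ and $\partial_t\hat h=\hat h''/2$. Put
$$\rho^\circ=h\hat h,\qquad f=\sqrt{\rho^\circ},\qquad S=\tfrac12\log(h/\hat h).$$
The function $S$ is smooth across $z=0$. Direct differentiation gives
$$\partial_t\rho^\circ+(\rho^\circ S')'=0,\qquad W:=2\partial_tS+S'^2=-f''/f\quad(z\ne0).\tag{10}$$

## Appendix II. Proof

### A. Proof of Proposition 2

Put $\alpha=\frac12\log(h^2+\epsilon^2)$ and $\theta=\arctan(h/\epsilon)$, so that $v_\epsilon=\alpha'$. The function $h+i\epsilon$ solves the backward heat equation. Taking real and imaginary parts of its logarithm shows that, under $v_\epsilon$, the process $\theta(t,z_t)$ is a martingale and $2\alpha(t,z_t)$ has drift $v_\epsilon^2+\theta'^2$.

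Let $h_0=|h(0,z_0)|$, $\Theta=\arctan(1/\epsilon)$ and $D=\Theta-\arctan(h_0/\epsilon)$. Because $\theta(T,z_T)=\Theta\operatorname{sgn}z_T$, the martingale property gives
$$2\Theta\,\mathrm{Err}[v_\epsilon]=\mathbb ED,\qquad \mathbb E\int_0^T\theta'^2dt=2\Theta\,\mathbb ED-\mathbb ED^2.$$
Consequently,
$$\mathcal K[v_\epsilon]=\mathbb E\log\frac{1+\epsilon^2}{h_0^2+\epsilon^2}-4\Theta^2\,\mathrm{Err}[v_\epsilon]+\mathbb ED^2.$$
The first term is at most $Z$. We have $0<D\le\epsilon/h_0$ and $D/\epsilon\to1/h_0-1$, and (4) gives $\mathbb Eh_0^{-2}<\infty$. Hence $\mathbb ED\asymp\epsilon$ and $\mathbb ED^2=O(\epsilon^2)$. Since $4\Theta^2\to\pi^2$, the claim follows. ∎

### B. Proof of Theorem 1

Constants depend only on $T$, and $\tau=T-t$.

**Step 1: the reference flow.** Under $v^\circ$, the density is $\rho^\circ=h\hat h$ with
$$\hat h\propto z(1+t)^{-3/2}e^{-z^2/(2(1+t))}.$$
On $z>0$, the function $f$ is the product of the concave increasing function $\sqrt{zh}$ and a Gaussian. It is therefore log-concave, and its mode $y_*$ satisfies $1\le y_*^2\le2(1+t)$. The Gaussian is concave and decreasing on $[0,y_*]$, so $f$ is concave there.

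Let $\zeta=z/\sqrt\tau$ and $H(\zeta)=\log(\operatorname{erf}(\zeta/\sqrt2)/\zeta)$. Then
$$W=\frac{W_0(\zeta)}{\tau}+\frac{3+\zeta H'(\zeta)}{2(1+t)}-\frac{z^2}{4(1+t)^2},\qquad W_0=-\frac{H''}2-\frac{H'}\zeta-\frac{H'^2}4.$$
Here $W_0$ is smooth and even, $W_0(0)=1/2$, and $W_0=O(\zeta^{-2})$ at infinity. On $[0,y_*]$ we obtain
$$f^2\asymp\frac{z^2}{\sqrt\tau+z},\qquad 0\le W\lesssim\frac1{\tau+z^2},\qquad W(t,0)\ge\frac1{2\tau},\qquad |W'|\lesssim\frac z{\tau^2}\ \ (z\le\sqrt\tau).\tag{11}$$

**Step 2: reduction to a fixed time.** Let $F(z)=\int_{-\infty}^z\rho_t-\frac12$. Let $X(t,\xi)$ and $Y(t,\xi)$, for $|\xi|<\frac12$, be the corresponding quantile functions of $\rho_t$ and $\rho_t^\circ$. We regard $f$, $f'$, $W$ and
$$P:=f'^2+Wf^2=-f^2(\log f)''\ge0$$
as functions of $\xi$ through $z=Y(t,\xi)$. By (10), we have $\dot Y=S'(Y)$ and $2\ddot Y=W'(Y)=\partial_\xi P$. Because $P(\pm\frac12)=0$, Fubini's theorem gives $-\int X\,\partial_\xi P\,d\xi=\int P(F(z))\,dz$. Define
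$$\mathcal F_t(\rho):=\int\big(\varphi'^2+P(F(z))\big)dz.$$

We use two standard facts [18, Theorem 8.3.1 and Section 10.4]. The continuity equation implies that $X\in H^1(0,T;L^2)$ with $\int\dot X^2d\xi\le\int\rho b^2$. The displacement convexity of the entropy gives
$$\mathrm{Ent}(\rho)-\mathrm{Ent}(\rho^\circ)\ge\int(X-Y)\,(\log\rho^\circ)'(Y)\,d\xi.$$
Subtract (7) for $v^\circ$ from (7) for $v$ on $[0,T_1]$, where $T_1<T$. Expand $\dot X^2$ around $\dot Y$ and integrate by parts in time. Since $(\log\rho^\circ)'+2S'=2v^\circ$, we obtain
$$\mathcal K_{0,T_1}[v]-\mathcal K_{0,T_1}[v^\circ]\ge\int_0^{T_1}\Big[\|\dot X-\dot Y\|^2+\mathcal F_t(\rho_t)-\mathcal F_t(\rho^\circ_t)\Big]dt+2\int(X-Y)\,v^\circ(T_1,Y)\,d\xi.\tag{12}$$
The last term tends to zero as $T_1\to T$. Indeed, $X-Y$ converges in $L^2$, while $v^\circ(T_1,Y)$ tends to zero almost everywhere and has bounded squared norm $\int\hat hh'^2/h$.

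**Step 3: calibration away from the median.** Let $u\ge0$ be an $H^1$ function, and let $\xi(z)\in[0,\frac12)$ satisfy $\xi'=u^2$. Evaluate $f$, $f'$, $W$, $P$ and $\kappa:=f'/f$ at $\xi(z)$. Before the mode, where $W\ge0$, the arithmetic-geometric mean inequality gives
$$u'^2+P-\frac{d}{dz}(2f'u)=(u'-f')^2+W\Big(f^2+\frac{2u^3}f\Big)\ge3Wu^2.\tag{13}$$
After the mode,
$$u'^2+P-\frac d{dz}(\kappa u^2)=(u'-\kappa u)^2-\kappa^2u^2+P\Big(1+\frac{u^4}{f^4}\Big)\ge\Big(\frac{2P}{f^2}-\kappa^2\Big)u^2.\tag{14}$$
Both are equalities for the reference flow. Since $u^2dz=d\xi$, the integrals of the right-hand sides do not depend on $u$. The boundary terms $2f'u$ and $\kappa u^2$ vanish at the mode. Also, $\kappa u^2\to0$ as $\xi\to\frac12$, because $u^2\le2\|u'\|(\frac12-\xi)^{1/2}$ and $|\kappa|$ grows at most logarithmically.

Choose $\beta>0$ with $y:=Y(t,\beta)\le y_*$, and choose $z_\pm$ with $F(z_\pm)=\pm\beta$. Put
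$$A=f'(y),\qquad I_0=3\int_0^\beta W\,d\xi.$$
Applying (13) and (14) to $\varphi$ on both sides of $[z_-,z_+]$ gives
$$\mathcal F_t(\rho)-\mathcal F_t(\rho^\circ)\ge\int_{z_-}^{z_+}(\varphi'^2+P)\,dz-2A\big(\varphi(z_-)+\varphi(z_+)\big)-2I_0.\tag{15}$$

**Step 4: creating a zero.** Fix $q_0\in(0,\frac12)$ with $6q_0\le\inf_t\int_0^1f^2$. Suppose that $e(T)\le q\le q_0$ with $q>0$, and that $\beta\ge6q$. Use (9) with $\gamma=\frac12$.

By monotonicity, there is $z_c$ such that $\psi\le0$ on its left and $\psi\ge0$ on its right. Because $\int\rho m=0$ and $\int\rho(1-|m|)\le2q$,
$$|F(z_c)|\le q,\qquad \mu_0:=\int\chi^2\le\int_{\{|m|<1/2\}}\rho\le4q.$$
Monotonicity then shows that $\chi$ vanishes outside $(z_-,z_+)$ and that $\psi(z_\pm)=\pm\varphi(z_\pm)$. Thus (15) becomes
$$\mathcal F_t(\rho)-\mathcal F_t(\rho^\circ)+\pi^2\!\int\rho m'^2\ge I-2I_0,\qquad I:=\int_{z_-}^{z_+}\big[(\psi'-A)^2+\chi'^2+P-A^2\big]dz.\tag{16}$$
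Concavity gives $P\ge A^2$ for $|\xi|\le\beta$, so $I\ge0$. By (11), $W\lesssim1/(\tau+\xi)$. The choice $\beta=6q$ therefore gives
$$I-2I_0\ge-C\log(1+6q/\tau).\tag{17}$$

**Step 5: a better bound for $\tau\ge Kq$.** Take $K$ large and $\beta=q^{3/4}\tau^{1/4}$. Then $\beta\ge6q$, and $y^2/\tau\asymp(\beta/\tau)^{2/3}$ is small.

By (11), $I_0\lesssim\beta/\tau$. The value of $P-A^2$ at $\xi=\beta$ is $W(y)f(y)^2\gtrsim\beta/(\tau y)$, and its oscillation on $[0,\beta]$ is $O(y\beta/\tau^2)$. Denote its maximum and minimum there by $\Pi$ and $r\Pi$. Then
$$1-r\lesssim(\beta/\tau)^{2/3},\qquad r\Pi\gtrsim I_0/y.$$
Hence $I\ge2I_0$ if $z_+-z_-\ge C_1y$, where $C_1$ does not depend on $K$. We may assume the opposite, in which case Poincaré's inequality gives $\int\chi'^2\ge\pi^2\mu_0/(C_1y)^2$.

Every $u\ge0$ on an interval $[0,l]$ with $u(0)=0$ and $\int u^2=\mu$ satisfies
$$\int_0^l\big[(u'-A)^2+\Pi\big]dz\ge I_0\,(\mu/\beta)^{1/3}.\tag{18}$$
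For $\mu=\beta$, this follows by integrating (13). The scaling $u\mapsto\sigma u(\cdot/\sigma)$ multiplies the left-hand side by $\sigma$ and the mass by $\sigma^3$, which gives the general case.

Apply (18) to $|\psi|$ on $[z_c,z_+]$ and, after reflection, on $[z_-,z_c]$. The two masses satisfy $\mu_++\mu_-=2\beta-\mu_0$ and $|\mu_\pm-\beta|\le5q$. Using $(1+d)^{1/3}\ge1+d/3-d^2$ for $d\ge-1$, we obtain
$$I\ge rI_0\Big(2-\frac{\mu_0}{3\beta}-\frac{50q^2}{\beta^2}\Big)+\frac{\pi^2\mu_0}{C_1^2y^2}.$$
Since $I_0/\beta\lesssim1/\tau$, the last term absorbs the negative term in $\mu_0$ when $K$ is large. Therefore
$$I-2I_0\ge-C\frac\beta\tau\Big[\Big(\frac\beta\tau\Big)^{2/3}+\frac{q^2}{\beta^2}\Big]=-2C\Big(\frac q\tau\Big)^{5/4}.\tag{19}$$

**Step 6: conclusion.** Integrate (17) over $\tau<Kq$ and (19) over $\tau\ge Kq$. The total is at least $-Cq$. Equation (8) with $\Phi=m^2$ gives $\iint\rho m'^2\le4q$. Thus (12) and (16) yield
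$$\mathcal K[v]-Z\ge\int_0^T\|\dot X-\dot Y\|^2dt-Cq.\tag{20}$$
Taking $q=e(T)$, or $q\downarrow0$ if $e(T)=0$, proves (5) when $e(T)\le q_0$. When $e(T)>q_0$, (5) holds with $C=Z/q_0$.

Define
$$\lambda_c:=\sup\Big\{\frac{Z-\mathcal K[v]}{\mathrm{Err}[v]}:\ v\text{ admissible},\ \mathrm{Err}[v]>0\Big\}.$$
It is finite by (5) and at least $\pi^2$ by Proposition 2. By (20), a control with zero error has $\mathcal K[v]\ge Z$. Equality forces $\rho=\rho^\circ$, and then $v=v^\circ$ by the FP equation. If $\lambda>\lambda_c$, every control with positive error has $J>Z$. If $\lambda<\lambda_c$, some control has $J<Z$. Both claims follow. ∎

### C. Proof of Theorem 2

Let $v$ be optimal among odd controls. Since $m_t$ is odd and nondecreasing, $\mathbb P(xz_t\le0)=e(t)$. Switching to $v^\circ$ at time $s$ is admissible, because $\rho_s$ has finite entropy. Optimality gives
$$\mathcal K_{s,T}-Z(s)+\lambda\big(e(T)-e(s)\big)\le0.\tag{21}$$
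In particular, $\mathcal K[v]\le Z$ and $e(T)-e(0)\le Z/\lambda$. The bounds in Lemma 1(b) are therefore uniform in $\lambda$. Below, constants depend only on $T$ and $\rho_0$.

**Step 1: a reference flow started from $\rho_s$.** Fix $s\le T/4$ and $0<q\le\min\{1,T/2\}$. Put $\tau=T+q-t$ and $h^q=\operatorname{erf}(z/\sqrt{2\tau})$. With $g_r$ the centered Gaussian density of variance $r=t-s+\sigma$, define
$$\hat h(t,z)=\frac1N\int_0^\infty\big[g_r(z-y)-g_r(z+y)\big]G(y)\,dy,\qquad G(y)=\frac{\rho_s(y)}{h^q(s,y)}+\frac q4\,ye^{-y^2/2}.$$
The constant $N$ makes $\rho^\circ=h^q\hat h$ a probability density. For small $\sigma\in(0,1]$, it lies in $[\frac12,1+\frac q2]$.

As $\sigma\downarrow0$, we have $N\hat h(s,\cdot)\to G$ almost everywhere. Also, $N\hat h(s,z)\gtrsim qze^{-z^2/2}$ for $z>0$. By Fatou's lemma, we can fix $\sigma$ so that $\int\rho_s\log(\rho_s/\rho_s^\circ)\le q$.

The moment bound gives $\int_0^\infty yG\lesssim1$ and $\int_0^CyG\gtrsim1$. The $z$-derivative of the kernel is at most $2y\|g_r''\|_\infty$ in absolute value. For $z>0$, the kernel is at least $2zy\,g_r(z)e^{-y^2/(2r)}/r$. Hence
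$$|\hat h'|\lesssim(t-s)^{-3/2},\qquad \hat h\ge z\,e^{-C_2/(t-s)}\quad(0\le z\le1+\sqrt T).\tag{22}$$

Define $S$ and $W$ as in Appendix I-C, with $h^q$ in place of $h$. Viewed as radial functions on $\mathbb R^3$, $h^q/z$ and $\hat h/z$ are Gaussian convolutions of positive measures, with variances $\tau$ and $r$. The Laplacians of their logarithms are thus at least $-3/\tau$ and $-3/r$, which is the Li-Yau inequality. With $U=\log(\rho^\circ/z^2)$, we obtain
$$W=-\tfrac12\Delta_{\mathbb R^3}U-\tfrac14U'^2\le\frac32\Big(\frac1{t-s}+\frac1\tau\Big).\tag{23}$$

For fixed $\sigma$ and $q$, the functions $S$, $\partial_tS$ and $S'^2$ grow at most quadratically. We may therefore test the continuity equation with $S$. With $Q_t(u):=\int(u'^2-Wu^2)$, identity (7) becomes
$$\mathcal K_{s,T}=\int_s^T\!\!\int\rho(b-S')^2+\int_s^TQ_t(\varphi)\,dt+\Big[\int\rho\log\frac{\rho h^q}{\hat h}\Big]_s^T.$$
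The contribution at $s$ is at least $Z(s)-q$, because $|h^q|\le|h|$. At $T$, put $\nu=\hat h/h^q\ge\rho^\circ_T$. By (22) and scaling,
$$\int\nu-1=\int\hat h\,(1/h^q-h^q)\lesssim q.$$
Since $\rho\log(\rho/\nu)\ge(\varphi-\sqrt\nu)^2+\rho-\nu$, inequality (21) gives
$$\lambda\big(e(T)-e(s)\big)+R+\int_s^TQ_t(\varphi)\,dt\le Cq,\qquad R:=\int_s^T\!\!\int\rho(b-S')^2+\|\varphi_T-\sqrt\nu\|^2.\tag{24}$$

**Step 2: the quadratic form.** Suppose that $W(t,\cdot)\le\ell^{-2}$. For $u\in H^1$ with $\int z^2u^2<\infty$, the following hold.

- (i) If $u(0)=0$, then $Q_t(u)\ge0$.
- (ii) If $u$ is supported in $[-\ell,\ell]$, then $Q_t(u)\ge\frac12\|u'\|^2$.
- (iii) In all cases, $Q_t(u)\ge-\frac{\pi^2}{4\ell^2}\int_{|z|<\ell}u^2$.

For (i), use $Q_t(u)=\int f^2((u/f)')^2$ on $C_c^\infty(\mathbb R\setminus\{0\})$ and density. Claim (ii) is Poincaré's inequality. For (iii), apply (i) to $u\sin\vartheta$ and (ii) to $u\cos\vartheta$, where $\vartheta=\frac\pi2\min\{|z|/\ell,1\}$, and add the results.

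**Step 3: mass near the origin.** Let $F^\circ(t,z)=\int_0^z\rho^\circ_t$. For $t>s$, $y>0$ and $\beta=F^\circ(t,y)$, we claim that
$$\beta\ge C\big(R+(t-s)^{-3/4}\sqrt{\tau R}\big)\quad\Longrightarrow\quad\int_{-y}^y\rho_t\ge\beta/6.\tag{25}$$
On $[t,T]$, consider $M=\int(1-|F^\circ|/\beta)_+^2\,\rho\,dz$ with $\beta$ fixed. By (22) and $|z(h^q)'|\le1$, the function $\rho^\circ$ is Lipschitz in $z$ with constant $\Lambda\lesssim(t-s)^{-3/2}$. Thus $(\rho^\circ)^2\le2\Lambda|F^\circ|$. Because $\partial_tF^\circ+S'\rho^\circ=0$,
$$|\dot M|\le2\sqrt{2\Lambda M/\beta}\,\Big(\int\rho(b-S')^2\Big)^{1/2}.$$
Moreover, $\nu\ge\rho^\circ_T$ gives $\sqrt{M(T)}\ge\sqrt{2\beta/3}-\sqrt R$. Hence
$$\sqrt{M(t)}\ge\sqrt{2\beta/3}-\sqrt R-\sqrt{2\Lambda\tau R/\beta},$$
which proves (25).

**Step 4: the quantities to be iterated.** For $a\in(0,1)$ and a small $\varepsilon_0$, put
$$a_k=\frac a2(1+2^{-k}),\qquad n_k=\frac{(a_k-|m|)_+^2}{a^2},\qquad\varepsilon_{k+1}=\varepsilon_k^{7/6},\qquad\delta_k=\frac{16C_2}{\log(1/\varepsilon_k)},$$
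$$L(s)=\frac{e(T)-e(s)}a,\qquad\Gamma_k(s)=\int\rho_sn_k\,dz+\int_s^{T/2}\frac1{t-s}\int_{z^2<t-s}\rho\,n_k\,dz\,dt.$$
Equation (8) with $\Phi=a_k|m|+\frac12(a_k-|m|)_+^2$ gives, for $t\ge s$,
$$\int\rho_tn_k+\frac1{a^2}\int_s^t\!\!\int_{\{|m|<a_k\}}\rho m'^2\le\int\rho_sn_k+4L(s).\tag{26}$$
With $\varpi(z)=1+\log_+(T/z^2)$, Fubini's theorem gives, for $\bar s+\delta\le T/2$,
$$\int_{\bar s}^{\bar s+\delta}\Gamma_k(s)\,ds\le\int_{\bar s}^{T/2}\!\!\int\rho\,n_k\,\varpi.\tag{27}$$

We construct $s_0\in[0,\delta_0]$ and $s_{k+1}\in[s_k+\delta_k,s_k+2\delta_k]$ such that
$$\Gamma_k(s_k)\le\varepsilon_k.\tag{28}$$
Since $\sum_k\delta_k=7\delta_0$, all $s_k$ are below $\min\{t_*,T/4\}$ when $\varepsilon_0$ is small. The smallness required of $\varepsilon_0$ will not depend on $a$ or $\lambda$.

**Step 5: the remaining error is at most of order $\varepsilon_k$.** Assume (28). Use Step 1 with $s=s_k$ and $q=\varepsilon_k+L(s)$. This is allowed for large $\lambda a$, since $L\le Z/(\lambda a)$. The right-hand side of (26) is at most $4q$.

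Apply (9) with $\gamma=a_{k+1}$ for $t\le T/2$, and with $\gamma=a/4$ for $t>T/2$. The function $\psi$ is odd, so $Q_t(\psi)\ge0$ by (i). From (24) and (26),
$$\lambda aL(s)+R+\int_s^TQ_t(\chi)\,dt\le Cq.\tag{29}$$
We bound the negative part of $Q_t(\chi)$ in the two ranges of time.

For $t\le T/2$, (23) allows $\ell^2=(t-s)/3$, and we have $\rho n_{k+1}\le\chi^2\le\pi^2\rho n_k$. By (iii), the negative part has integral at most $C\Gamma_k(s)\le C\varepsilon_k$.

For $t>T/2$, (23) allows $\ell^2=\tau/9$. By (26), the set $\{|m|<a/4\}$ has $\rho_t$-mass at most $64q$. By (22), $F^\circ(t,\ell)\gtrsim\tau$. If $\tau\ge C(R+q)$, then (25) shows that $[-\ell,\ell]$ has mass greater than $64q$. Since $m$ is odd and monotone, $\chi$ is then supported in $[-\ell,\ell]$, and $Q_t(\chi)\ge0$ by (ii). At the remaining times, $Q_t(\chi)\ge-Cq/\tau$ and $\tau\ge q$. These times contribute at most
$$Cq\log\big(C(1+R/q)\big)\le R/2+C'q.$$

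Thus (29) gives
$$\lambda aL(s)+\frac R2+\int_s^TQ_t(\chi)_+\,dt\le C_3\big(L(s)+\varepsilon_k\big),$$
where $C_3$ does not depend on $k$, $a$ or $\lambda$. If $\lambda a\ge2C_3$, then
$$L(s_k)\le\varepsilon_k,\qquad R+\int_{s_k}^TQ_t(\chi)_+\,dt\lesssim\varepsilon_k.\tag{30}$$

**Step 6: the induction.** Put $y_k=\varepsilon_k^{1/8}$. For $t\ge s_k+\delta_k$, (22) gives
$$F^\circ(t,y_k)\gtrsim\varepsilon_k^{1/16}y_k^3=\varepsilon_k^{7/16}.$$
By (30), the hypothesis of (25) holds when $\varepsilon_0$ is small. Therefore
$$\int_{-y_k}^{y_k}\rho_t\gtrsim\varepsilon_k^{7/16}\qquad(s_k+\delta_k\le t\le T).\tag{31}$$
By (26), the set $\{|m|<a_{k+1}\}$ has mass $O(4^k\varepsilon_k)$. This is smaller than the bound in (31), for all $k$, when $\varepsilon_0$ is small. For $t\in[s_k+\delta_k,T/2]$, the function $\chi$ is thus supported in $[-y_k,y_k]\subset[-\ell,\ell]$. By (ii),
$$\sup\chi^2\le y_k\|\chi'\|^2\le2y_kQ_t(\chi).$$
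It follows from (30) that
$$\int_{s_k+\delta_k}^{T/2}\!\!\int\rho\,n_{k+1}\varpi\lesssim y_k^2\log(1/y_k)\,\varepsilon_k.$$
By (27), some $s_{k+1}\in[s_k+\delta_k,s_k+2\delta_k]$ satisfies
$$\Gamma_{k+1}(s_{k+1})\le C\varepsilon_k^{5/4}\log^2(1/\varepsilon_k)\le\varepsilon_{k+1}.$$

To start the induction, note that $\iint\rho\varpi^2\lesssim1$, because $\sup\rho_t\le\|\varphi_t'\|$. Since $n_0\le1$, (26), (27) and the Cauchy-Schwarz inequality give $s_0\in[0,\delta_0]$ with
$$\Gamma_0(s_0)\lesssim\delta_0^{-1}\Big(\mathbb P\big(|m_0(z_0)|<a\big)+\frac{4Z}{\lambda a}\Big)^{1/2}.$$
Having fixed $\varepsilon_0$, choose $a$ small by (A), and then $\lambda_0$ large. This proves (28) for all $k$.

**Step 7: the wall.** For $t\ge t_*$, (26) and (30) give $L(t)\le\varepsilon_k$ and $\int\rho_tn_k\le5\varepsilon_k$. Letting $k\to\infty$ proves (6).

By conditional independence,
$$e(t)-e(s)=\mathbb E\big[|m(s,z_s)|;\,z_sz_t<0\big],$$
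so (6) gives the first condition for a wall. For almost every $t$, the densities $p_\pm$ are continuous. If $\rho(t,0)>0$, the odd function $m_t$ would be continuous at zero, contrary to (6). This gives the second condition.

Finally, suppose that $v$ is bounded near $(t,0)$, where $t_*<t<T$. Nonnegative solutions of the FP equation with bounded drift are locally continuous and satisfy Harnack's inequality [19]. By (31), the origin lies in the support of $\rho_s$ for all $s\ge t_*$. Hence $\rho$ is positive and $m$ is continuous near $(t,0)$, which again contradicts (6). ∎
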